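# Learning Mixtures of Lexicographic Preference Trees from Positive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A sales history mixes the purchases of customers who have different preferences. We study how to learn from such a history, on an unconstrained product domain with n attributes of at most d values each. Each of K customer types buys according to an unknown distribution that is monotone in its own lexicographic preference tree. The trees may have any size, with at most k attributes per node. We give an algorithm that learns the distribution of sales to accuracy ε from $(nd^kK/\varepsilon)^{O(1)}$ examples, in time $(nd)^{O(k+\log(K/\varepsilon))}$. The time is polynomial for fixed k, K and ε. On an arbitrary distribution, the Hellinger error is at most six times that of the best K-type model, plus ε. The output is a mixture of uniform distributions on subcubes, not a set of K trees. When the model holds, it gives value recommendations whose precision is within 2ε of the best possible. For binary attributes, K ≥ 2 and n large enough, the exponent is optimal up to a constant factor among statistical query algorithms.

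## 1 Introduction

A company that sells configurable products knows which products were bought. It rarely knows which ones were compared and rejected. Fargier, Gimenez, and Mengin (2018) proposed to learn preferences from such positive examples, assuming only that a better product is at least as likely to be bought. They represented preferences by lexicographic preference trees, or LP-trees (Booth et al. 2010; Bräuning and Hüllermeier 2012), and gave a greedy learning algorithm. Fargier et al. (2022) then bounded the sample complexity for trees with few leaves, and showed how to compute an optimal linear tree with one attribute per node in polynomial time.

These guarantees concern a single preference relation, whereas a real history comes from many customers. In their application to car configuration, Fargier, Gimenez, and Mengin cluster the sales with k-means and learn one tree per cluster, and precision is best with three or four clusters. This step has no guarantee. Different types may buy the same products, and their influences on the frequency of an attribute may cancel. To our knowledge, no polynomial-time guarantee was known even for two types.

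This paper shows that a population of lexicographic customers can be learnt. For K types, at most k attributes per node and accuracy ε, our algorithm runs in time $(nd)^{O(k+\log(K/\varepsilon))}$ and uses $(nd^kK/\varepsilon)^{O(1)}$ examples (Theorem 1). It needs no separation between types, no lower bound on their shares and no bound on the size of the trees. It is also robust. Its error is within a constant factor of that of the best model, plus ε. Moreover, every type with a share of at least 1/K is represented in the output, however the other customers behave.

For binary attributes, K ≥ 2 and n large enough, we prove a matching lower bound for statistical query algorithms (Theorem 2). The same argument shows that two types with additive utilities require an exponent of order at least 1/ε, rather than log(1/ε). In this sense, lexicographic populations are easier to learn than additive ones.

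The closest algorithmic result is that of Chen and Moitra (2019). They learn mixtures of s subcubes of the Boolean cube in time $n^{O(\log s)}\mathrm{poly}(1/\varepsilon)$, times a factor depending on s. But one lexicographic type can spread its sales evenly over n nested subcubes. Applied to our problem, a bound of this form gives $n^{O(\log n)}$ even for constant K and ε, and the main difficulty is to remove this logarithm. Other results cover different classes:

- mixtures of product distributions (Feldman, O'Donnell, and Servedio 2008);
- uniform distributions on a halfspace or on the models of a DNF (De, Diakonikolas, and Servedio 2015);
- shallow decision-tree distributions, under coordinatewise monotonicity or conditional sampling (Blanc et al. 2023);
- mixtures of monotone distributions on a known linear order (Chan et al. 2013).

Our main tool is a binary search along an unknown chain of subcubes. The search takes O(log n) steps, each indicated by the observed frequencies. The other customers can distort these frequencies, and then the algorithm must guess a step. We show that the number of guesses can be bounded independently of n. The accounting uses the chain rule for relative entropy, as in correlation rounding (Barak, Raghavendra, and Steurer 2011), and is related to conditioning arguments for dense distributions (Göös et al. 2016). The remaining steps adapt known ideas: histograms for monotone densities (Birgé 1987), greedy mixture fitting (Li and Barron 1999), and robust estimation by bounded functions of likelihood ratios (Baraud and Birgé 2018).

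Section 2 recalls LP-trees, and Section 3 presents the model and the main theorem. Section 4 gives the algorithm and its analysis. Section 5 proves the lower bound, and Section 6 applies the results to recommendation.

## 2 Lexicographic preference trees

### Notations

There are n ≥ 2 attributes. Attribute X has $d_X$ values, with $2\le d_X\le d$. The set Ω of *outcomes* is the Cartesian product of the domains. A *partial instantiation* u is a set of literals X = x on distinct attributes, and Var(u) is the set of these attributes. The *cube* [u] consists of the outcomes that extend u, and $U_u$ is the uniform distribution on [u].

For nonnegative functions p and q on Ω, put

$$|q|=\sum_o q(o),\qquad \mathrm{ov}(p,q)=\sum_o\min(p(o),q(o)),\qquad \mathrm{aff}(p,q)=\sum_o\sqrt{p(o)q(o)}.$$

For distributions, the total variation distance is $d_{TV}=\frac12\|p-q\|_1$ and the Hellinger distance is $d_H=\|\sqrt p-\sqrt q\|_2$. They satisfy

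$$d_{TV}\le d_H\le\sqrt{2d_{TV}},\qquad d_H^2=2-2\,\mathrm{aff},\qquad \mathrm{aff}\le\sqrt{2\,\mathrm{ov}}.\tag{1}$$

The last inequality is Cauchy–Schwarz applied to $\sqrt{\min(p,q)\max(p,q)}$. We write KL for relative entropy in nats, and kl(x, y) for its value on two Bernoulli laws. Pinsker's inequality states that $\mathrm{kl}(x,y)\ge2(x-y)^2$.

### k-LP-trees

In a *k-LP-tree*, each internal node carries a nonempty set of at most k attributes and a linear order on their joint values. It has one child per joint value. Every attribute occurs exactly once on every branch, so the leaves are the outcomes. Two outcomes are compared at the node where their branches separate, which defines a linear order ≻ on Ω.

Let inst(N) be the instantiation read on the path to node N, and write [N] for its cube. This cube is an interval of ≻. Complete trees with unlabelled edges and conditional preference tables can be unfolded into this form. Unfolding may increase their size, but size plays no role below.

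## 3 Learning a population from sales histories

### The probabilistic model

A *k-type* is a distribution q on Ω for which there is a k-LP-tree such that o ≻ o′ implies q(o) ≥ q(o′). This is the model of Fargier, Gimenez, and Mengin (2018). Let 𝓜(K, k) be the set of mixtures of at most K k-types, with arbitrary weights. The learner receives independent examples from a distribution p, which need not belong to 𝓜(K, k).

**Example 1.** Take two binary attributes and the LP-tree order ab ≻ ab′ ≻ a′b′ ≻ a′b. One type has probabilities (3, 1, 1, 0)/5 along this order. A second type has the reverse preference and probabilities (0, 1, 2, 2)/5. Their equal mixture is (3, 2, 3, 2)/10. It is not uniform, although each attribute taken alone is uniform.

The trees cannot in general be identified. For instance, the uniform distribution is monotone for every tree. We therefore learn the distribution of sales, from which rankings and recommendations follow (Section 6). Throughout, 1/ε is an integer at least 2, and 0 < δ ≤ 1/2.

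**Theorem 1.** *There is an algorithm that, given K, k, ε, δ and examples from any distribution p on Ω, returns a mixture $\hat p$ of uniform distributions on cubes. With probability at least 1 − δ, both of the following hold.*

*(a)* $\displaystyle d_H(p,\hat p)\le 6\inf_{q\in\mathcal M(K,k)}d_H(p,q)+\varepsilon.$

*(b) For every k-type q such that p ≥ q/K pointwise,*

$$\Pr_{o\sim q}\Big[\hat p(o)\ge\frac{\varepsilon}{8K}\,q(o)\Big]\ge1-\varepsilon.$$

*The algorithm uses $(nd^kK/\varepsilon)^{O(1)}\log(1/\delta)$ examples and time $(nd)^{O(k+\log(K/\varepsilon))}\,\mathrm{polylog}(1/\delta)$. The output has $(nd^kK/\varepsilon)^{O(1)}$ components.*

In particular, $d_{TV}(p,\hat p)\le\varepsilon$ when p ∈ 𝓜(K, k). The constants in the exponents are absolute, but they are large and we have not optimized them.

### Spine mixtures

A *spine* is a sequence of partial instantiations $\emptyset=z_0\subset z_1\subset\dots\subset z_n$ with $|z_j|=j$. A *t-spine mixture* is a distribution $\sum_a w_aU_{u_a}$ with positive weights, whose *components* have the form

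$$u_a=z_{j(a)}\cup e_a,\qquad |e_a|\le t,\qquad \mathrm{Var}(e_a)\cap\mathrm{Var}(z_{j(a)})=\emptyset,$$

all for the same spine. Keeping some of the components and renormalizing gives another t-spine mixture.

**Proposition 1.** *For every k-type q and integer s ≥ 1, there is a (2k + s)-spine mixture $\bar q$ with at most $2nd^{2k}2^s$ components such that $d_{TV}(q,\bar q)\le2^{-s}$.*

*Proof.* Let $N_0,\dots,N_r$ be the branch of the best outcome. Listing its literals from the root down gives a spine that contains every $\mathrm{inst}(N_i)$.

We partition Ω into cells. The singleton $[N_r]$ is one cell. For i < r, consider each child $N\ne N_{i+1}$ of $N_i$. On every branch starting at N, stop at the first node N′ that is a leaf or satisfies $|[N']|\le2^{-s}|[N]|$, and make [N′] a cell.

If N′ ≠ N, the cube of the parent of N′ has more than $2^{-s}|[N]|$ elements. So fewer than s attributes are instantiated between N and that parent, and $|[N']|>2^{-s}d^{-k}|[N]|$. It follows in all cases that inst(N′) extends $\mathrm{inst}(N_i)$ by at most 2k + s literals, and that [N] contains at most $2^sd^k$ cells. There are thus at most $1+nd^{2k}2^s$ cells.

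Let $\bar q$ spread the mass q(I) uniformly over each cell I. By monotonicity, q is a mixture of the distributions $V_\rho$, where $V_\rho$ is uniform on the ρ best outcomes. Spreading is linear, so it suffices to treat $V_\rho$.

Cells are intervals, so $V_\rho$ changes only on a cell I that contains both ranks ρ and ρ + 1. This cell is not a singleton. Hence $|I|\le2^{-s}|[N]|=2^{-s}|[N_{i+1}]|$ for the corresponding N and i. All of $[N_{i+1}]$ precedes I, so $\rho\ge|[N_{i+1}]|$. The total variation change is at most $V_\rho(I)\le|I|/\rho\le2^{-s}$. □

## 4 The learning algorithm

The algorithm first builds a dictionary of cubes, and then chooses weights for some of them.

### Building the dictionary

A *context* c is a conjunction of conditions X = x or X ≠ x on distinct attributes. Let $c^+$ be the set of its conditions of the form X = x. An attribute that does not occur in c is *unused*. A *test* at c is a pair (X, x) with X unused, and tests are listed in a fixed order.

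Given a sample 𝓗, let $p_{\mathcal H}(X=x\mid c)$ be the empirical conditional frequency, or 0 if no example satisfies c. The *bias* of a test is

$$b_c(X,x)=\frac{p_{\mathcal H}(X=x\mid c)-1/d_X}{1-1/d_X}.$$

For parameters t ≥ 1 and 0 < β ≤ 1/2, put

$$g=\lceil100\ln(n+1)\rceil,\qquad h=\lceil10^4(t+2\ln(1/\beta))\rceil,\qquad \ell=g+h.$$

To *split* c on (X, x) is to call Explore on both c ∧ (X = x) and c ∧ (X ≠ x).

```
Algorithm 1: Build a dictionary
Input: t, β, a sample H
   D ← {∅};  Explore(empty context, g, h);  return D

Procedure Explore(c, g', h')
1  if h' > 0 then
2      for each test at c, split c on it with budgets g', h'−1       (guessed)
3  if some test at c has bias in [1/3, 2/3] then
4      if g' > 0 then split c on the first such test
                      with budgets g'−1, h'                          (forced)
5  else
6      w ← { X=x : (X,x) is a test at c with bias > 2/3 }
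7      add to D every partial instantiation w ∪ v ∪ e
                      with v ⊆ c⁺ and |e| ≤ h+t
```

A guessed split multiplies the number of calls by up to 2nd, whereas a forced split only doubles it. This is why the algorithm can afford O(log n) forced splits.

**Example 2.** Let p be the equal mixture of $U_{z_0},\dots,U_{z_n}$, which is a 1-type. With exact frequencies, the i-th literal of the spine has bias (n + 1 − i)/(n + 1) at the empty context. A forced split thus tests a literal near the middle of the spine, and gives a constant amount of information on which cube produced the example. When other types are added, biases no longer reveal positions on the spine. The guessed splits are there to restore this correspondence.

**Proposition 2.** *Algorithm 1 returns a set 𝒟 of size $(nd)^{O(t+\log(1/\beta))}$. With $(n2^t/\beta)^{O(1)}\log(d/\delta)$ examples from any distribution p, the following holds with probability at least 1 − δ/2: every t-spine mixture q with ov(p, q) ≥ β has a component in 𝒟. The running time is $(nd)^{O(t+\log(1/\beta))}\,\mathrm{polylog}(1/\delta)$.*

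*Proof.* A call is specified by at most ℓ moves, each guessed or forced and each with two possible answers, together with at most h guessed tests. So there are at most $2\cdot4^\ell(nd)^h$ calls. Each adds at most $2^\ell(nd+1)^{h+t}$ elements to 𝒟. This gives the bounds on size and time.

*Step 1: estimates.* Put $\theta=2^{-\ell}/4$ and $\tau=\beta\theta/192$. There are at most $(2nd+1)^{\ell+1}$ contexts with at most ℓ + 1 conditions. By Hoeffding's inequality, $O(\tau^{-2}(\ell\log(nd)+\log(1/\delta)))$ examples estimate all their probabilities within τ, with probability at least 1 − δ/2. This number is within the stated bound.

Fix such a sample. For every context c with at most ℓ conditions and $p(c)\ge\beta\theta$, and every test at c,

$$|p_{\mathcal H}(X=x\mid c)-p(X=x\mid c)|\le\frac{4\tau}{p(c)}\le\frac1{48}.\tag{2}$$

The rest of the proof uses only (2), so it applies to all q simultaneously.

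*Step 2: the common part of p and q.* Let $q=\sum_aw_aU_{u_a}$ be a t-spine mixture with ov(p, q) ≥ β, and let $z=z_n$ be the outcome that ends its spine. Define two laws for a pair (A, O), consisting of a component index and an outcome:

$$Q(a,o)=w_aU_{u_a}(o),\qquad R(a,o)=Q(a,o)\,\frac{\min(p(o),q(o))}{q(o)\,\mathrm{ov}(p,q)},$$

with R(a, o) = 0 when q(o) = 0. Then R ≤ Q/β, and the law $R_O$ of O under R is at most p/β. Hence

$$\mathrm{KL}(R\,\|\,Q)\le\ln(1/\beta),\qquad \mathrm{KL}(R_O\,\|\,p)\le\ln(1/\beta).\tag{3}$$

Put J = j(A). For a context c with R(c) > 0, let $R_c$ and $E_c$ denote probability and expectation under R given that O satisfies c. We identify a test T = (X, x) with the event O[X] = x. Its *cost* at c is $\alpha_1+\alpha_2+\alpha_3$, where

$$\alpha_1=R_c\big(X\in\mathrm{Var}(e_A)\big),$$
$$\alpha_2=E_c\,\mathrm{kl}\big(R(T\mid c,A),\,Q(T\mid c,A)\big),$$
$$\alpha_3=\mathrm{kl}\big(R(T\mid c),\,p(T\mid c)\big).$$

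Call c *faithful* if every test at c has cost at most 1/2500.

*Step 3: biases at faithful contexts.* Let c be faithful, with at most ℓ conditions and R(c) ≥ θ. Then p(c) ≥ βθ, so (2) applies. For a test T = (X, x), define

$$\pi(J)=\begin{cases}\mathbf 1[x=z[X]]&\text{if }X\in\mathrm{Var}(z_J),\\ 1/d_X&\text{otherwise,}\end{cases}\qquad f_X=R_c\big(X\in\mathrm{Var}(z_J)\big).$$

Under Q the attributes are independent given A, and c does not involve X. So $Q(T\mid c,A)=\pi(J)$ whenever $X\notin\mathrm{Var}(e_A)$. By Jensen's and Pinsker's inequalities,

$$\sigma:=E_c\,|R(T\mid c,J)-\pi(J)|\le E_c\,|R(T\mid c,A)-\pi(J)|\le\alpha_1+\sqrt{\alpha_2/2}.$$

Applying Pinsker's inequality to $\alpha_3$ as well gives

$$\sigma+|R(T\mid c)-p(T\mid c)|\le\alpha_1+\sqrt{\alpha_2+\alpha_3}\le\frac1{2500}+\frac1{50}<\frac1{48}.\tag{4}$$

By (2) and (4), $p_{\mathcal H}(T\mid c)$ is within 1/24 of

$$E_c\,\pi(J)=f_X\mathbf 1[x=z[X]]+(1-f_X)/d_X.$$

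Since $1-1/d_X\ge1/2$, we obtain

$$|b_c(X,z[X])-f_X|\le\tfrac1{12},\qquad b_c(X,x)\le\tfrac1{12}\ \text{ for }x\ne z[X].\tag{5}$$

Suppose now that T has bias in [1/3, 2/3]. By (5), x = z[X] and $f_X\in[1/4,3/4]$. Therefore

$$E_c\,|\pi(J)-E_c\pi(J)|=2f_X(1-f_X)(1-1/d_X)\ge\tfrac3{16}.$$

It follows that $E_c\,|R(T\mid c,J)-R(T\mid c)|\ge3/16-2\sigma\ge7/48$. By Pinsker's and Jensen's inequalities again, the mutual information under $R_c$ between J and the answer to T satisfies

$$I_c(J;T)\ge2\,(7/48)^2>\tfrac1{25}.\tag{6}$$

*Step 4: a successful branch.* We select a binary tree of calls of Explore, starting from the empty context. At a context c, apply the first applicable rule.

1. If R(c) < θ, stop and fail.
2. If c is not faithful, make a guessed split on a test of cost greater than 1/2500.
3. If some test has bias in [1/3, 2/3], make the forced split.
4. Otherwise, stop and succeed.

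If rule 2 or rule 3 applies but its budget is exhausted, stop and fail. The tree has depth at most ℓ, and all its nodes are visited by Algorithm 1.

Draw (A, O) from R, and let Λ be the leaf reached by O. Write $T_c$ for the test made at an internal node c. The following sums run over the internal nodes, and the costs are those of $T_c$. No attribute is tested twice on a branch, so

$$\sum_cR(c)\,\alpha_1\le E|e_A|\le t.$$

The chain rule, data processing and (3) give

$$\sum_cR(c)\,\alpha_2=E_A\,\mathrm{KL}\big(R_{\Lambda\mid A}\,\|\,Q_{\Lambda\mid A}\big)\le\ln(1/\beta),$$

$$\sum_cR(c)\,\alpha_3=\mathrm{KL}(R_\Lambda\,\|\,p_\Lambda)\le\ln(1/\beta),$$

$$\sum_cR(c)\,I_c(J;T_c)=I(J;\Lambda)\le\ln(n+1).$$

All summands are nonnegative. So the expected number of guessed splits on the branch of O is at most $2500(t+2\ln(1/\beta))\le h/4$. By (6), the expected number of forced splits is at most $25\ln(n+1)\le g/4$.

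By Markov's inequality, each budget is exhausted with probability at most 1/4. There are at most $2^\ell$ leaves, so rule 1 ends the branch with probability at most $2^\ell\theta=1/4$. These three bounds sum to less than 1. Hence there is a successful leaf c.

*Step 5: reading off a component.* The leaf c is faithful, R(c) ≥ θ, and no test at c has bias in [1/3, 2/3]. By (5), the set computed at line 6 is

$$w=\{X=z[X]\ :\ X\text{ unused},\ f_X>1/2\}.$$

Let j be the largest integer with $R_c(J\ge j)>1/2$. Then $R_c(J=j)>0$. The i-th attribute X of the spine has $f_X=R_c(J\ge i)$, so w consists exactly of the literals of $z_j$ on unused attributes.

Choose a with j(a) = j and $R_c(A=a)>0$. Some outcome of $[u_a]$ satisfies c. By Step 3, every forced test on the branch has the form (X, z[X]). If such an X belongs to $\mathrm{Var}(z_j)$, the answer must therefore have been positive, and the literal X = z[X] lies in $c^+$.

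At most h other attributes of $z_j$ occur in c, and $|e_a|\le t$. Thus $u_a=w\cup v\cup e$ with $v\subseteq c^+$ and $|e|\le h+t$. Line 7 adds $u_a$ to 𝒟. □

Proposition 2 seems to find only one component. However, it also applies to the mixture of all the components that are missing from 𝒟, and shows that this mixture has almost no overlap with p.

### Choosing the weights

The dictionary can be much larger than the sample. We therefore select cubes greedily, using likelihood ratios truncated at a level M ≥ 1. Let 0 < ζ ≤ 1 and $\lambda=\zeta/(2M^2)$. For the current mixture $\hat p$, put

$$G(u)=E_p\min(U_u/\hat p,\,M).$$

```
Algorithm 2: Fit a sparse mixture
Input: D, M, ζ, examples from p
1  p̂ ← U_∅
2  repeat at most 1 + 4M² n ln(d)/ζ² times
3      estimate G(u) within ζ for all u in D, from fresh examples
4      if all estimates are at most 1 + 2ζ then return p̂
5      choose u whose estimate exceeds 1 + 2ζ
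6      p̂ ← (1−λ) p̂ + λ U_u
7  return p̂
```

The mixture $\hat p$ is always positive. By Hoeffding's inequality, all estimates are correct with probability at least 1 − δ/2 if each round uses $O(M^2\zeta^{-2}\log(|\mathcal D|Mnd/(\zeta\delta)))$ examples.

**Proposition 3.** *Suppose that all estimates are correct. Let $r=\sum_iw_iU_{u_i}$ have at most m terms, with $u_i\in\mathcal D$, $w_i\ge0$ and $\sum_iw_i\le1$. If L ≥ 1 and M ≥ Lm/ζ, then the output satisfies*

$$E_p\min(r/\hat p,\,L)\le1+7\zeta.$$

*Proof.* The quantity $E_p\ln\hat p$ starts at $-\ln|\Omega|\ge-n\ln d$ and is never positive. Consider an update, and put $Y=\min(U_u/\hat p,M)$, so that $E_pY>1+\zeta$. Since $\ln(1+y)\ge y-y^2$ for y ≥ −1/2, the quantity increases by at least

$$E_p\ln(1+\lambda(Y-1))\ge\lambda\zeta-\lambda^2M^2=\frac{\zeta^2}{4M^2}.$$

So the algorithm returns at line 4, and then G(u) ≤ 1 + 3ζ for all u ∈ 𝒟.

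Put $w_i'=w_i+\zeta/m$. Since $L/w_i'\le M$,

$$\min(r/\hat p,L)\le\sum_i\min(w_i'U_{u_i}/\hat p,\,L)\le\sum_iw_i'\min(U_{u_i}/\hat p,\,M).$$

The expectation of the right side is at most (1 + ζ)(1 + 3ζ) ≤ 1 + 7ζ. □

The next proposition turns this inequality into a bound on the error. It does not assume that p belongs to the model.

**Proposition 4.** *Let p, r and $\hat p>0$ be distributions with $E_p\min(r/\hat p,3)\le1+7\zeta$. Then $d_H(p,\hat p)\le6\,d_H(p,r)+3\sqrt\zeta$.*

*Proof.* Put

$$\varphi=\frac{r-\hat p}{r+\hat p},\qquad\Delta=\sum_o\frac{(r(o)-\hat p(o))^2}{r(o)+\hat p(o)},\qquad\eta=d_H(p,r).$$

We have |φ| ≤ 1 and $\varphi\le(\min(r/\hat p,3)-1)/2$, so $E_p\varphi\le7\zeta/2$. Also $E_r\varphi=\Delta/2$ and $E_r\varphi^2\le\Delta$.

Write $r-p=2\sqrt r(\sqrt r-\sqrt p)-(\sqrt r-\sqrt p)^2$. Cauchy–Schwarz gives

$$E_r\varphi-E_p\varphi\le2\eta\sqrt\Delta+\eta^2.$$

Hence $(\sqrt\Delta-2\eta)^2\le6\eta^2+7\zeta$, and $\sqrt\Delta\le(2+\sqrt6)\eta+\sqrt{7\zeta}$. Finally, $d_H(r,\hat p)\le\sqrt\Delta$ because $(\sqrt r+\sqrt{\hat p})^2\ge r+\hat p$. The triangle inequality concludes the proof. □

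### Proof of Theorem 1

Put $\varepsilon_0=\varepsilon/15$, and run Algorithms 1 and 2 with

$$s=\lceil\log_2(2/\varepsilon_0^2)\rceil,\qquad t=2k+s,\qquad\beta=\frac{\varepsilon_0^4}{8K},\qquad\zeta=\varepsilon_0^2,$$

$$m=2Knd^{2k}2^s+1,\qquad L=4K/\varepsilon,\qquad M=Lm/\zeta.$$

We have $t+\log(1/\beta)=O(k+\log(K/\varepsilon))$. The quantities $2^t$, 1/β, 1/ζ and M are all $(nd^kK/\varepsilon)^{O(1)}$, and all computations involve rationals of polynomial length. The bounds on examples, time and output size follow.

With probability at least 1 − δ, the conclusions of Propositions 2 and 3 both hold. Assume that they do.

For a k-type q, take $\bar q$ from Proposition 1 and write $\bar q=q^{\rm in}+q^{\rm out}$, where $q^{\rm in}$ is the weighted sum of the components that lie in 𝒟. If $q^{\rm out}\ne0$, then $q^{\rm out}/|q^{\rm out}|$ is a t-spine mixture with no component in 𝒟. By Proposition 2,

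$$\mathrm{ov}\big(p,\ q^{\rm out}/|q^{\rm out}|\big)<\beta.\tag{7}$$

*Part (a).* Let $q^*=\sum_{i=1}^K\omega_iq_i\in\mathcal M(K,k)$ and $\bar q^*=\sum_i\omega_i\bar q_i$. By Proposition 1 and (1), $d_H(q^*,\bar q^*)\le\varepsilon_0$.

Let r be $\sum_i\omega_iq_i^{\rm in}$, plus the multiple of $U_\emptyset$ that makes it a distribution. It has at most m components, all in 𝒟. By subadditivity of the square root, (1) and (7),

$$\mathrm{aff}(p,\bar q^*)-\mathrm{aff}(p,r)\le\sum_i\mathrm{aff}(p,\omega_iq_i^{\rm out})\le\sum_i\sqrt{2\beta\omega_i}\le\sqrt{2\beta K}=\frac{\varepsilon_0^2}2.$$

Therefore $d_H(p,r)\le d_H(p,\bar q^*)+\varepsilon_0\le d_H(p,q^*)+2\varepsilon_0$. Since L ≥ 3, Propositions 3 and 4 give

$$d_H(p,\hat p)\le6\,d_H(p,q^*)+15\varepsilon_0.$$

*Part (b).* Suppose that p ≥ q/K. If $q^{\rm out}\ne0$, then (7) and $q^{\rm out}\le\bar q$ give

$$K\beta>\mathrm{ov}(q,q^{\rm out})\ge|q^{\rm out}|-2^{-s}.$$

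In all cases, it follows that

$$\sum_o\big(q(o)-q^{\rm in}(o)\big)_+\le2^{-s}+|q^{\rm out}|\le2^{1-s}+K\beta\le2\varepsilon_0^2.$$

So the event $q^{\rm in}<q/2$ has q-probability at most $4\varepsilon_0^2\le\varepsilon/2$.

By Proposition 3 and Markov's inequality, the event $q^{\rm in}>L\hat p$ has p-probability at most (1 + 7ζ)/L. Its q-probability is thus at most K(1 + 7ζ)/L ≤ ε/2.

Outside these two events, $\hat p\ge q/(2L)=\varepsilon q/(8K)$. □

## 5 A matching lower bound

A *statistical query algorithm* (Kearns 1998) submits functions φ: Ω → [−1, 1] and receives $E_p\varphi$ with an arbitrary error of at most τ. Algorithms 1 and 2 use examples only to estimate bounded averages. They can therefore be run in this model, with $(nd)^{O(k+\log(K/\varepsilon))}$ queries and $1/\tau=(nd^kK/\varepsilon)^{O(1)}$.

The counting argument below is the classical one for parities (Blum et al. 1994). What has to be shown is that few types suffice to hide a long parity. Here an *additive type* is a distribution that is a nondecreasing function of an additive utility $\sum_Xv_X(o[X])$.

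**Theorem 2.** *Let the attributes be binary and let ε ≤ 1/32. Consider either of the following classes, and assume r ≤ n.*

*(a) The class 𝓜(K, k) for K ≥ 2, with $r=k+\lfloor\log_2K\rfloor+\lfloor\log_2(1/\varepsilon)\rfloor-6$.*

*(b) The mixtures of two additive types, with $r=\lfloor1/(16\varepsilon)\rfloor-1$.*

*Suppose that an algorithm makes at most ν statistical queries of tolerance τ, and learns every member of the class within total variation distance ε with probability at least 2/3. Then*

$$\frac{\nu}{\tau^2}\ge\frac23\binom nr-1.$$

*Proof.* Take the values to be 0 and 1. For a set S of r attributes, let

$$\chi_S(o)=(-1)^{\sum_{X\in S}o[X]},\qquad p_S=2^{-n}(1+\gamma\chi_S).$$

We first show that every $p_S$ belongs to the class, for some γ between 8ε and 1/4. Let W ≥ 2 be an integer and γ = 1/(2W). For 0 ≤ i < W, write

$$1+\gamma(-1)^i=\big(1+\gamma(-1)^i-2\gamma i\big)+2\gamma i.\tag{8}$$

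Both terms on the right are nonnegative. The first is nonincreasing in i and the second is nondecreasing.

In case (b), take W = r + 1 and $i=\sum_{X\in S}o[X]$. Then (8) expresses $p_S$ as a mixture of two additive types, and γ ≥ 8ε.

In case (a), partition S into sets $S_1,S_2,S_3$ with

$$|S_1|=\lfloor\log_2K\rfloor-1,\qquad|S_2|=\lfloor\log_2(1/\varepsilon)\rfloor-5,\qquad|S_3|=k.$$

Take $W=2^{|S_2|+1}$, so that γ ≥ 8ε. For each instantiation v of $S_1$, build a k-LP-tree as follows. It starts with the attributes of $S_1$, one per node, and prefers the values of v. The attributes of $S_2$ come next, one per node. Then comes a node labelled $S_3$, which puts first the joint values that make $\chi_S=1$. The remaining attributes follow in any order.

In this tree, [v] is the top interval. It divides into W consecutive intervals, with $\chi_S=(-1)^i$ on the i-th. Extend both terms of (8) by zero outside [v]. The first is proportional to a k-type for this tree. The second is proportional to a k-type for the tree obtained by reversing all local orders below the nodes of $S_1$. Summing over v expresses $p_S$ as a mixture of $2^{|S_1|+1}\le K$ types.

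Now let the oracle answer $E_{U_\emptyset}\varphi$ whenever this answer is valid. Fix the random bits of the algorithm, and consider the run in which all answers have this form. We have

$$E_{p_S}\varphi-E_{U_\emptyset}\varphi=\gamma\,E_{U_\emptyset}[\varphi\chi_S].$$

By Parseval's identity, each answer is invalid for at most $\gamma^2/\tau^2$ sets S. Distinct distributions $p_S$ are at total variation distance γ/2 > 2ε, so the output of this run is correct for at most one S. The algorithm thus succeeds for at most $\nu\gamma^2/\tau^2+1$ sets. Averaging over the random bits proves the bound. □

In case (a), $r=\Theta(k+\log(K/\varepsilon))$. When $r\le\sqrt n$, we have $\binom nr\ge n^{r/2}$. In that range, the exponent of Theorem 1 is therefore optimal up to a constant factor in this model. In particular, two types already rule out a statistical query algorithm that is polynomial in both n and 1/ε. Theorem 2 makes no claim about a single type.

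## 6 Application to ranking and value recommendation

Consider the configuration protocol of Fargier, Gimenez, and Mengin (2018). A customer has an outcome o ∼ p in mind, and the attributes are presented in an order independent of o. At each attribute X, the system knows the values u chosen so far and recommends a value for X. Its *precision* is the expected fraction of attributes for which it recommends o[X].

We recommend a value x that maximizes $\hat p(X=x\mid u)$. This takes time polynomial in the size of $\hat p$, because its components are product distributions. We also rank the outcomes by decreasing $\hat p$, with ties broken in a fixed way. Let $\mathrm{Top}(\rho)$ be the set of outcomes of rank at most ρ.

**Corollary 1.** *Suppose that the conclusions of Theorem 1 hold, and put $\eta=6\inf_{q\in\mathcal M(K,k)}d_H(p,q)+\varepsilon$. Thus η = ε when the model holds.*

*(i) The precision of the recommender is within 2η of that of any recommender, including one that knows p.*

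*(ii) For all integers ρ and all sets S of ρ outcomes, $p(\mathrm{Top}(\rho))\ge p(S)-2\eta$. The expected rank, divided by |Ω|, is within 2η of its minimum over all linear orders.*

*(iii) For every k-type q with p ≥ q/K, all integers ρ ≥ 1 and all sets S of ρ outcomes,*

$$q\big(\mathrm{Top}(8K\rho/\varepsilon^2)\big)\ge q(S)-2\varepsilon.$$

*Proof.* By (1), $d_{TV}(p,\hat p)\le\eta$. The precision of any recommender is the expectation of a function of o with values in [0, 1], so it changes by at most η when p is replaced by $\hat p$. Our recommender is optimal for $\hat p$, which proves (i).

The same argument applies to sets of ρ outcomes. The statement on ranks then follows from the identity $E_p[\mathrm{rank}]=\sum_{\rho=0}^{|\Omega|-1}(1-p(\mathrm{Top}(\rho)))$, which holds for the top sets of any linear order. This proves (ii).

For (iii), the outcomes of S with q(o) < ε/ρ have total q-mass at most ε. By Theorem 1(b), the other outcomes of S satisfy $\hat p(o)\ge\varepsilon^2/(8K\rho)$, except for a further q-mass of at most ε. Any outcome that satisfies this inequality has rank at most $8K\rho/\varepsilon^2$. □

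Parts (ii) and (iii) hold for lists of every length, so they remain informative when sales concentrate on an exponentially small fraction of Ω. Part (iii) requires nothing of the other customers. These statements concern the quality of the ranking. Two outcomes can be compared efficiently, but we do not claim an efficient enumeration of the top lists.

## 7 Conclusion and perspectives

A mixture of lexicographic customer types can be learnt from positive examples, robustly, in time $(nd)^{O(k+\log(K/\varepsilon))}$. For at least two types, binary attributes and n large enough, the order of this exponent cannot be improved by statistical queries.

Three questions remain open. The first is whether an algorithm with a similar running time can return K LP-trees whose mixture fits the data. The second concerns constraints on feasible products. Our analysis uses the independence of attributes inside a cube, so it treats such constraints only as a departure from the model. The third is practical: the budgets in Algorithm 1 come from worst-case constants, and we have not tested whether a few guessed splits suffice on real sales histories.
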